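\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Conf}{\mathcal{C}}
\newcommand{\Tconf}{\mathcal{T}}
\newcommand{\Tspec}{\mathcal{T}_{spec}}

\begin{document}

\title{\LARGE \bf A Short Correctness Proof for Minimal Transition-Based
Sensor Activation under Bounded Control and Observation Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked discrete-event system, an agent switches sensors on and off
through channels that delay both its observations and its commands.
Hou, Weng, and Li studied finite deterministic plants with lossless
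first-in-first-out channels of bounded delay. Their algorithm returns an
inclusion-minimal transition-based policy among those that are delay feasible
and distinguish prescribed state pairs, provided that activating all sensors
distinguishes these pairs. In this paper, we give a short self-contained proof
of this theorem, for the same algorithm and under the same assumptions.
The proof has two steps: skipping self-loops on a path of a deterministic
graph, and checking one loop invariant. As an application, we show that the
algorithm can be carried out in polynomial time, without building the
automaton that models the channels. The argument also covers the decentralized
algorithm, given a test for the decentralized specification.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} consume energy and bandwidth, so an agent that
monitors a discrete-event system (DES) should use no more of them than its task
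requires. Early work selected a fixed set of sensors \cite{yoo,jiang}.
Cassez and Tripakis \cite{ct08,ct10} let the selection change with the
observations. They represented a sensor activation policy (SAP) by a
deterministic automaton in which every unwatched event is a self-loop.
Game-based synthesis of SAPs was developed further in \cite{dallal,yin}, and
was recently used to enforce opacity under delayed observations
\cite{opacity}. For transition-based SAPs without delays, Wang, Lafortune, Lin,
and Girard \cite{wang10} obtained minimal policies by a greedy method based on
monotonicity and maximum feasible subpolicies. A survey is given in
\cite{sears}.

When the agent and the plant communicate over a network, the command in force
may be an outdated one. Hou, Weng, and Li \cite{hou} modeled this situation by
a communication automaton, defined delay feasible SAPs, and adapted the greedy
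method to them. Their plant is finite and deterministic, with finitely many
events per unit of time. Their channels are lossless and first-in-first-out
(FIFO), with bounded delays. Their main result \cite[Theorem~2]{hou} is that,
if activating all sensors meets a given state disambiguation specification,
then the method returns an inclusion-minimal delay feasible transition-based
SAP that meets it. Their proof, the only one we know, rests on nine auxiliary
results \cite[Appendices A--G, I, J]{hou}.

In this paper, we prove the same theorem more simply. There are three
differences. First, monotonicity is obtained in \cite{hou} by a case analysis
of a shortest counterexample consisting of two runs. We follow a single run in
a deterministic graph and skip some of its self-loops. Second, the proof in
\cite{hou} shows that delay feasibility is closed under union, deduces that a
maximum delay feasible subpolicy exists, and identifies it with the output of a
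pruning routine. We need neither the closure nor the prior existence of a
maximum. Third, one invariant gives termination, correctness, and minimality
together. The other facts we need follow directly from the definitions and are
verified where they arise.

The model, the algorithms, and the statement of the theorem belong to
\cite{hou}, and the greedy scheme goes back to \cite{wang10}. The self-loop
description of a policy is that of \cite[Definition~2]{ct10}, and our treatment
of pruning is the usual argument for a greatest fixed point. Our contribution
is the short proof built from these ideas, together with a polynomial-time
implementation.

Section II fixes notation. Section III recalls the network model and states
our only lemma. Section IV presents the algorithms and the main theorem, whose
proof is completed in Appendices A and B. Sections V and VI, on which that
proof does not depend, treat the polynomial-time implementation and the
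decentralized setting. Section VII contains closing remarks.

\section{Preliminaries}

\subsection{System Model}

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a
partial transition function $\delta$ and generated language $\Lang(G)$.
We abbreviate $\delta(q_0,s)$ to $\delta(s)$ and write $\varepsilon$ for the
empty string. The events that have a sensor form the set
$\Sigma_o\subseteq\Sigma$.

Each transition has a minimum duration $t_{\downarrow}(q,\sigma)\in\mathbb{N}$.
The \emph{duration} of a path is the sum of these numbers along it. As in
\cite{hou}, finitely many events fit into a unit of time; that is, every
reachable cycle has positive duration.

\subsection{Sensor Activation}

An SAP is a map $\Omega:\Lang(G)\to 2^{\Sigma_o}$. We write
$\Omega\subseteq\Omega'$ if $\Omega(s)\subseteq\Omega'(s)$ for all $s$.
The information mapping $\theta^{\Omega}$ erases letters from a string of
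$\Lang(G)$: the letter $\sigma$ that follows the prefix $u$ is kept if and only
if $\sigma\in\Omega(u)$.

A \emph{transition-based} SAP is a set $\Delta\subseteq Q\times\Sigma_o$.
It acts as the SAP $s\mapsto\{\sigma:(\delta(s),\sigma)\in\Delta\}$, so every
definition made for SAPs applies to it.

\section{Sensor Activation over Delayed Channels}

In this section, we recall the model of \cite{hou} and show that the
observation made by a delay feasible SAP can be recovered from that of any
larger SAP.

\subsection{Communication Automaton}

Let $N_o,N_c\in\mathbb{N}$ bound the observation delay and the control delay.
A state of the communication automaton $\tilde G$ is a triple
$(q,\theta_o,\theta_c)$. Here $q\in Q$, and $\theta_o$ and $\theta_c$ are the
observation queue and the control queue, whose entries are pairs of an event
and an age. The automaton consists of the states reachable from
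$(q_0,\varepsilon,\varepsilon)$ by the following moves. For $\sigma\in\Sigma$,
the symbols $h(\sigma)$ and $g(\sigma)$ are new letters.

\begin{enumerate}
\item \emph{Occurrence} $\sigma$. Every age in both queues grows by
$t_{\downarrow}(q,\sigma)$, the entry $(\sigma,0)$ is appended to $\theta_o$,
and $q$ becomes $\delta(q,\sigma)$. The move is allowed when $\delta(q,\sigma)$
is defined and the new ages are at most $N_o$ in $\theta_o$ and at most $N_c$
in $\theta_c$.\footnote{The formula for $\mathbf{IN}^{obs}$ in \cite{hou} omits
the appended entry when the queue is nonempty. We follow the accompanying text
and Example~2 there, which include it.}
\item \emph{Communication} $h(\sigma)$. If the head of $\theta_o$ carries
$\sigma$, it is removed and $(\sigma,0)$ is appended to $\theta_c$.
\item \emph{Execution} $g(\sigma)$. If the head of $\theta_c$ carries $\sigma$,
it is removed.
\end{enumerate}

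Any $|Q|$ consecutive occurrences take at least one unit of time. An event
therefore stays in the queues for a bounded number of occurrences, and
$\tilde G$ is finite.

We call $\mu\in\Lang(\tilde G)$ a \emph{run}. Let $\psi(\mu)$ be its projection
onto $\Sigma$. Let $\phi(\mu)=\sigma_1\cdots\sigma_k$, where
$g(\sigma_1),\ldots,g(\sigma_k)$ are its executions in order. Only occurrences
move the plant, so $\psi(\mu)\in\Lang(G)$. The queues are FIFO, so $\phi(\mu)$
is a prefix of $\psi(\mu)$. We may thus put
\[
q_\mu=\delta(\psi(\mu)),\qquad x_\mu=\delta(\phi(\mu)).
\]
Every $s\in\Lang(G)$ has a \emph{prompt run}, obtained by replacing each letter
$\sigma$ by $\sigma h(\sigma)g(\sigma)$. It is a run because both queues are
empty before each occurrence. Hence $\psi$ maps onto $\Lang(G)$.

The command in force after a run $\nu$ is $\Omega(\phi(\nu))$. Accordingly, the
observation mapping $P_\Omega$ erases letters from a run: the letter $e$ that
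follows the prefix $\nu$ is kept if and only if $e\in\Omega(\phi(\nu))$.

\subsection{Delay Feasibility}

\begin{definition}
(Delay Feasibility \cite{hou}) An SAP $\Omega$ is delay feasible if it has the
following two properties.
\begin{itemize}
\item[\textup{C1:}] For every run $\mu\sigma$ with $\sigma\in\Sigma$,
\[
\sigma\in\Omega(\psi(\mu))\iff\sigma\in\Omega(\phi(\mu)).
\]
\item[\textup{C2:}] For all runs $\mu$ and $\mu'$,
\[
P_\Omega(\mu)=P_\Omega(\mu')\ \Rightarrow\
\Omega(\psi(\mu))=\Omega(\psi(\mu')).
\]
\end{itemize}
\end{definition}

Condition C1 says that $P_\Omega$ and $\theta^\Omega$ keep the same
occurrences. Thus
\begin{equation}\label{eq:same}
P_\Omega=\theta^\Omega\circ\psi\quad\text{if $\Omega$ satisfies C1.}
\end{equation}

The next lemma is a functional form of the monotonicity property
\cite[Lemma~1]{hou}. The larger policy in it is arbitrary.

\begin{lemma}\label{lem}
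For every delay feasible SAP $\Omega$, there is a partial map $F$ on strings
such that $P_\Omega(\mu)=F(P_{\Omega'}(\mu))$ for all SAPs
$\Omega'\supseteq\Omega$ and all runs $\mu$.
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{remark}
Closure under union \cite[Theorem~1]{hou} is not used below, but it follows at
once. Let $\Omega_1$ and $\Omega_2$ be delay feasible. Their union satisfies
\textup{C1} because each of them does. Two runs with the same observation under
the union have the same observation under each $\Omega_i$ by Lemma~\ref{lem},
so the union inherits \textup{C2} as well.
\end{remark}

\section{Minimal Sensor Activation Policy}

In this section, we state the problem and the algorithms of \cite{hou},
followed by the main theorem. From now on, all SAPs are transition-based.

\subsection{Problem Formulation}

Following \cite{hou}, the observations that the agent may hold after
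$s\in\Lang(G)$ form the set
\[
\Theta_\Delta(s)=\{\theta^\Delta(u):s=uv,\ |v|\le N_o\},
\]
where $|v|$ is the number of events in $v$. With $s$ and $s'$ ranging over
$\Lang(G)$, the state pairs that the agent may confuse are
\[
\Tconf(\Delta)=\{(\delta(s),\delta(s')):
\Theta_\Delta(s)\cap\Theta_\Delta(s')\ne\emptyset\}.
\]

\begin{problem}\label{prob}
Let $\Tspec\subseteq Q\times Q$ satisfy
$\Tconf(Q\times\Sigma_o)\cap\Tspec=\emptyset$. Call
$\Delta\subseteq Q\times\Sigma_o$ \emph{valid} if it is delay feasible and
$\Tconf(\Delta)\cap\Tspec=\emptyset$. Find a valid SAP with no valid proper
subset.
\end{problem}

\subsection{Checking Delay Feasibility and the Specification}

With $\mu,\mu'$ ranging over runs and $u,u'$ over $\Lang(G)$, put
\begin{align*}
\Conf(\Delta)&=\{(q_\mu,q_{\mu'}):P_\Delta(\mu)=P_\Delta(\mu')\},\\
\Conf_0(\Delta)&=\{(\delta(u),\delta(u')):
\theta^\Delta(u)=\theta^\Delta(u')\}.
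\end{align*}
For $C\subseteq Q\times Q$, let $R(C)$ consist of all defined pairs
$(\delta(q,v),\delta(q',v'))$ with $(q,q')\in C$ and $|v|,|v'|\le N_o$.
Writing $s=uv$ and $s'=u'v'$ in the definition of $\Tconf$ gives
$\Tconf(\Delta)=R(\Conf_0(\Delta))$. By \eqref{eq:same} and the surjectivity of
$\psi$, every $\Delta$ that satisfies C1 has
\begin{equation}\label{eq:test}
\Conf(\Delta)=\Conf_0(\Delta),\quad\text{and so}\quad
\Tconf(\Delta)=R(\Conf(\Delta)).
\end{equation}

Next, let
\[
\Lambda=\{(x_\mu,q_\mu,\sigma):\sigma\in\Sigma,\ \mu\sigma\text{ is a run}\}.
\]
We say that $(q,\sigma),(q',\sigma)\in Q\times\Sigma_o$ are
\emph{$\Delta$-linked} if
\[
(q',q,\sigma)\in\Lambda,\quad (q,q',\sigma)\in\Lambda,\quad\text{or}\quad
(q,q')\in\Conf(\Delta).
\]
This relation is symmetric. Condition C1 says that membership in $\Delta$
agrees across links of the first two kinds, and C2 says the same for the third
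kind. Therefore,
\begin{equation}\label{eq:link}
\begin{gathered}
\text{$\Delta$ is delay feasible if and only if no member}\\
\text{of $\Delta$ is $\Delta$-linked to a pair outside $\Delta$.}
\end{gathered}
\end{equation}

In \cite{hou}, these sets are computed on the parallel composition
$W=\tilde G\,\|\,G^g$, where $G^g$ is $G$ with each $\sigma$ renamed
$g(\sigma)$. Since $\phi(\mu)\in\Lang(G)$, the factor $G^g$ blocks no run, and
a run $\mu$ takes $W$ to a state $(q_\mu,\theta_o,\theta_c,x_\mu)$. Hence
$\Lambda$ can be read off the reachable transitions of $W$. Declare $\sigma$
observed at such a state when $(x_\mu,\sigma)\in\Delta$. This is the rule that
defines $P_\Delta$, so $\Conf(\Delta)$ is obtained by taking first components
of the indistinguishable state pairs of $W$. Those pairs are found by the usual
reachability search in two copies of the automaton, which move together on
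equal observed events and separately on unobserved ones \cite{wang07}.

\subsection{Solutions}

The following are Algorithms 1 and 2 of \cite{hou} in the present notation.
The three kinds of link give the deletion rules D1, D2, and D3 there. Our sets
$\Conf(\Delta)$ and $\Tconf(\Delta)$ are written there as
$\mathcal{T}_{conf,G}(P_\Delta)$ and
$\mathcal{T}_{conf,G}(\Theta_\Delta^{N_o})$.

\begin{algorithm}
\caption{\textsc{Pruning}}
\KwIn{An SAP $\Delta\subseteq Q\times\Sigma_o$}
\Repeat{$B=\emptyset$}{
  Compute $\Conf(\Delta)$\;
  Let $B$ be the set of members of $\Delta$ that are $\Delta$-linked to a pair
  outside $\Delta$\;
  $\Delta\leftarrow\Delta\setminus B$\;
}
\Return $\Delta$ and $\Conf(\Delta)$\;
\end{algorithm}

\begin{algorithm}
\caption{\textsc{Minimization}}
\KwIn{An instance of Problem~\ref{prob}}
$\Delta\leftarrow Q\times\Sigma_o$ and $D\leftarrow\emptyset$\;
\While{$\Delta\ne D$}{
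  Choose any $p\in\Delta\setminus D$\;
  Run Algorithm 1 on $\Delta\setminus\{p\}$ to get $\Delta'$ and
  $\Conf(\Delta')$\;
  \eIf{$R(\Conf(\Delta'))\cap\Tspec=\emptyset$}
  {$\Delta\leftarrow\Delta'$\;}
  {$D\leftarrow D\cup\{p\}$\;}
}
\Return $\Delta$\;
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{hou}}]\label{thm:main}
For every instance of Problem~\ref{prob} and every sequence of choices,
Algorithm 2 stops after at most $|Q||\Sigma_o|$ iterations and returns a valid
SAP with no valid proper subset.
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

\section{Application}

The complexity bounds in \cite{hou} are exponential in the maximum queue
lengths, because $W$ is built explicitly. The description by links allows us to
avoid this. One can replace $\Conf$ by $\Conf_0$, which is computed on $G$, and
find the links given by $\Lambda$ from shortest paths in $G$.

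\begin{proposition}\label{prop}
For every instance of Problem~\ref{prob}, Algorithm 2 can be carried out
without constructing $\tilde G$ or $W$, with the same output for the same
choices. The running time is then polynomial in $|Q|$, $|\Sigma|$, and the
binary lengths of $N_o$, $N_c$, and the durations.
\end{proposition}
\begin{proof}
The proof is in Appendix C.
\end{proof}

\section{Extension}

In the decentralized setting of \cite{hou}, each agent $i=1,\ldots,n$ has its
own sensor set $\Sigma_{o,i}$ and its own delay bounds. These define its
communication automaton and its mapping $\Theta_{\Delta_i}$. A joint policy
$\bar\Delta=(\Delta_1,\ldots,\Delta_n)$, with
$\Delta_i\subseteq Q\times\Sigma_{o,i}$, is delay feasible if every component
is. Let $\Tconf(\bar\Delta)$ be the set of tuples
$(\delta(s),\delta(s_1),\ldots,\delta(s_n))$ with $s,s_1,\ldots,s_n\in\Lang(G)$
and
\[
\Theta_{\Delta_i}(s)\cap\Theta_{\Delta_i}(s_i)\ne\emptyset
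\quad\text{for all }i.
\]
Given $\Tspec'\subseteq Q^{n+1}$, call $\bar\Delta$ valid if it is delay
feasible and $\Tconf(\bar\Delta)\cap\Tspec'=\emptyset$.

Regard a joint policy as the disjoint union of its components. Algorithm 3 of
\cite{hou} is then Algorithm 2 with three changes: the choices are made agent
by agent, only the component containing $p$ is pruned, and the test is
$\Tconf(\bar\Delta')\cap\Tspec'=\emptyset$. As in \cite{hou}, a procedure for
this test is taken as given.

\begin{theorem}[{\cite[Theorem~3]{hou}}]\label{thm:dec}
If the joint policy that activates all sensors passes the test, then the
decentralized algorithm stops and returns a valid joint policy with no valid
proper subset.
\end{theorem}
\begin{proof}
The proof is in Appendix D.
\end{proof}

\section{Conclusion}

We have given a short proof that the algorithm of Hou, Weng, and Li solves
their sensor activation problem. Delay feasibility makes the graph of
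observations deterministic, and unobserved events are self-loops of that graph.
This gives monotonicity, after which one invariant proves the theorem. The same
reasoning has led to a polynomial-time implementation of the centralized
algorithm and to the correctness of the decentralized one. Throughout, as in
\cite{hou}, minimality refers to inclusion among transition-based policies.

\appendix

\subsection{Proof of Lemma \ref{lem}}

\begin{proof}
Form a labeled graph on the vertex set $\Sigma_o^*$ with the edges
\[
P_\Omega(\nu)\xrightarrow{\ e\ }P_\Omega(\nu e),
\]
where $e$ is a letter and $\nu e$ is a run. Put $w=P_\Omega(\nu)$. By C1, this
edge ends at $we$ if $e\in\Omega(\psi(\nu))$, and it is a self-loop otherwise.
By C2, the set $\Omega(\psi(\nu))$ depends only on $w$. The graph is therefore
deterministic. Let $F(u)$ be the end of the path from $\varepsilon$ with label
$u$, whenever that path exists.

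A run $\mu$ labels a path from $\varepsilon$ to $P_\Omega(\mu)$. Since
$\Omega\subseteq\Omega'$, every letter of $\mu$ erased by $P_{\Omega'}$ is also
erased by $P_\Omega$, and so is a self-loop on this path. Skipping these
self-loops leaves a path with the same ends and with label $P_{\Omega'}(\mu)$.
Hence $F(P_{\Omega'}(\mu))=P_\Omega(\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem}, for every delay feasible $\Gamma$ and every $\Delta$,
\begin{equation}\label{eq:mono}
\Gamma\subseteq\Delta\ \Rightarrow\ \Conf(\Delta)\subseteq\Conf(\Gamma).
\end{equation}

Algorithm 1 shrinks a finite set, so it stops, and its output is delay feasible
by \eqref{eq:link}. The output also contains every delay feasible subset
$\Gamma$ of the input. Indeed, as long as $\Gamma\subseteq\Delta$, every
$\Delta$-link is a $\Gamma$-link by \eqref{eq:mono}. By \eqref{eq:link},
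members of $\Gamma$ are then $\Delta$-linked only to members of $\Gamma$, and
none of them is deleted.

We claim that Algorithm 2 maintains the invariant
\begin{equation}\label{eq:inv}
\text{$\Delta$ is valid, and every valid $\Gamma\subseteq\Delta$ contains $D$.}
\end{equation}
It holds at the start: $D$ is empty, and $Q\times\Sigma_o$ meets the
specification by assumption and satisfies C1 and C2 because its command is
constant. If a test succeeds, then $\Delta'$ is a valid subset of $\Delta$ by
\eqref{eq:test}, and \eqref{eq:inv} persists. Suppose that a test fails.
A valid $\Gamma\subseteq\Delta\setminus\{p\}$ would be contained in $\Delta'$
by the preceding paragraph. Then \eqref{eq:mono} and \eqref{eq:test} would give
\[
R(\Conf(\Delta'))\subseteq R(\Conf(\Gamma))=\Tconf(\Gamma),
\]
and the test would have succeeded. So every valid subset of $\Delta$ contains
$p$, and \eqref{eq:inv} persists again.

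Taking $\Gamma=\Delta$ in \eqref{eq:inv} gives $D\subseteq\Delta$. Hence $p$
can be chosen whenever $\Delta\ne D$. Each iteration removes $p$ from
$\Delta\setminus D$ and adds nothing to that set, so $\Delta=D$ after at most
$|Q||\Sigma_o|$ iterations. At that point, \eqref{eq:inv} says that $\Delta$ is
valid and has no valid proper subset.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
We first replace $\Conf$ by $\Conf_0$ in both algorithms, including in the
definition of links. For every $\Delta$, the prompt run of $s$ has observation
$\theta^\Delta(s)$, so $\Conf_0(\Delta)\subseteq\Conf(\Delta)$. The modified
pruning thus uses only $\Delta$-links and, as in Appendix B, keeps every delay
feasible subset of its input. Its output respects the links given by $\Lambda$,
so it satisfies C1. By \eqref{eq:test}, $\Conf$ and $\Conf_0$ agree on this
output, which is therefore delay feasible by \eqref{eq:link}. Hence both
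versions of Algorithm 1 return the greatest delay feasible subset of the input,
with the same set of pairs, and the course of Algorithm 2 is unchanged.

We next compute $\Lambda$. Triples $(q,q,\sigma)$ link a pair to itself and can
be ignored. For $x\ne q$, we claim that $(x,q,\sigma)\in\Lambda$ if and only if
$x$ is reachable and $G$ has a path $avw$ from $x$ such that
\begin{itemize}
\item $a\in\Sigma$, $vw\ne\varepsilon$, and the last transition of the path is
$(q,\sigma)$;
\item the segments $v$ and $w$ have durations at most $N_o$ and $N_c$,
respectively.
\end{itemize}

Let $\mu\sigma$ be a run with $x_\mu=x\ne q=q_\mu$. Let $a$ be the first
occurrence in $\psi(\mu)$ after the prefix $\phi(\mu)$. Split the later
occurrences of $\mu\sigma$ into the string $v$ of those that happen while $a$
is in the observation queue and the string $w$ of those that happen while it is
in the control queue. Their durations are the ages that $a$ reaches in the
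respective queues, so they obey the bounds.

Conversely, given such a path, take a prompt run to $x$. Let $av$ occur and
then communicate all of it. Let $w$ occur, communicating each event at once.
Execute nothing after the prompt run. The ages in the two queues never exceed
the durations of $v$ and $w$, respectively, so this is a run. Its last
occurrence shows that $(x,q,\sigma)\in\Lambda$.

Let $d(y,z)$ be the least duration of a path from $y$ to $z$, or $\infty$ if
there is none. For a transition $(q,\sigma)$, put
$\tau=t_{\downarrow}(q,\sigma)$. According as $w$ is empty or not, a path as
above exists exactly when some successor $y=\delta(x,a)$ satisfies
\begin{gather*}
d(y,q)+\tau\le N_o,\quad\text{or}\\
d(y,z)\le N_o\ \text{ and }\ d(z,q)+\tau\le N_c\ \text{ for some }z\in Q.
\end{gather*}
One all-pairs shortest-path computation therefore yields all the relevant
triples in polynomial time.

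Finally, $\Conf_0$ is found by the two-copy search of Section IV-B on
$Q\times Q$, and $R$ by breadth-first search in $G$. There are at most
$|Q||\Sigma_o|$ calls to Algorithm 1, each with at most $|Q||\Sigma_o|$ rounds.
The total time is polynomial.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dec}}

\begin{proof}
Let $\bar\Gamma\subseteq\bar\Delta$ both be delay feasible. Lemma~\ref{lem},
\eqref{eq:same}, and the surjectivity of $\psi$ give maps $F_i$ with
$\theta^{\Gamma_i}=F_i\circ\theta^{\Delta_i}$. Thus
$\Theta_{\Gamma_i}(s)=F_i(\Theta_{\Delta_i}(s))$ for all $s$. Sets that
intersect have images that intersect, so
$\Tconf(\bar\Delta)\subseteq\Tconf(\bar\Gamma)$.

By Appendix B, removing $p$ from a delay feasible $\bar\Delta$ and pruning its
component yields a delay feasible $\bar\Delta'$ that contains every delay
feasible $\bar\Gamma\subseteq\bar\Delta\setminus\{p\}$. If the test succeeds,
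then $\bar\Delta'$ is valid. If it fails, then no such $\bar\Gamma$ is valid,
because $\Tconf(\bar\Delta')\subseteq\Tconf(\bar\Gamma)$. The invariant
\eqref{eq:inv}, which holds initially as before, is therefore maintained for
joint policies. Termination and minimality follow as in the last paragraph of
Appendix B.
\end{proof}

\end{document}
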